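\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\kl}[2]{\mathrm{KL}(#1\|#2)}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{An Elementary Proof of the Kullback-Leibler Expansion\\ along the Fisher-Rao Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(\rho_t)_{t\ge0}$ be the Fisher-Rao gradient flow of the Kullback-Leibler (KL) divergence towards a density $\pi$, and let $\kappa_2$ be the variance of $\log(\rho_0/\pi)$ under $\pi$. \citet{DP} derived the expansion $\kl{\rho_t}{\pi}=\frac{\kappa_2}{2}e^{-2t}+O(e^{-3t})$, and its R\'enyi analogue, from the holomorphy of a cumulant generating function. We prove both expansions by integrating two Taylor inequalities for the real exponential. The only hypothesis is $\log(\rho_0/\pi)\in L^3(\pi)$. A separate argument shows that this hypothesis is necessary, so the short proof covers every case in which the expansions are true. It also shows that the original statement needs a small correction: its printed assumptions admit a counterexample with extremely heavy tails.
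\end{abstract}

\section{Introduction}\label{sec:intro}

Many methods for sampling from a density
\[
\pi(x)\propto e^{-V_*(x)},\qquad V_*:\R^d\to\R,
\]
are modelled on gradient flows of the Kullback-Leibler (KL) divergence to $\pi$. The Wasserstein geometry leads to the Langevin diffusion, which slows down when $V_*$ has high barriers. The Fisher-Rao (FR) geometry leads to a birth-death equation, whose solution $(\rho_t)_{t\geq0}$ converges with an exponent that does not depend on the barriers.

\citet{LLN} proved that, if $\rho_0\ge e^{-M}\pi$ and $\kl{\rho_0}{\pi}\le1$, then
\[
\kl{\rho_t}{\pi}\le e^{-(2-3\delta)(t-t_*)}\,\kl{\rho_0}{\pi}
\qquad\text{for }\delta\in(0,\tfrac14),\ t\ge t_*=\log(M/\delta^3).
\]
\citet{LSW} and \citet{CHHRS} obtained exponential bounds without the warm start. The exact asymptotics were found by \citet[Theorem 1]{DP}:\footnote{All references to statements in that paper are to its arXiv version of February 2023.}
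\begin{equation}\label{eq:intro}
\kl{\rho_t}{\pi}=\tfrac12\Var_\pi\Big(\log\frac{\rho_0}{\pi}\Big)e^{-2t}+O(e^{-3t}),
\end{equation}
with an extra factor $q$ for the R\'enyi divergence of order $q$. They match the flow with an annealing path through a uniqueness argument, and write the divergences in terms of the cumulant generating function of $\log(\rho_0/\pi)$. They then argue that this function is finite on both sides of the origin, extend it holomorphically, and bound the tail of its power series with the Cauchy-Hadamard theorem.

Formula \eqref{eq:intro} is an instance of the classical principle that, in a regular parametric family, divergences are locally quadratic with the Fisher information as coefficient \citep[Eqs.~(49) and (50)]{vEH}. For the annealing path, \citet[Proposition 2]{CCK} state this principle for $f$-divergences with a cubic remainder, without listing integrability conditions. \citet[Proposition 3]{CP} express increments of the KL divergence along the same path as integrals of a variance. To deduce \eqref{eq:intro} from either result, one still needs control up to $\pi$. This is an endpoint of the path, and regularity can fail there (Section~\ref{sec:sharp}).

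\subsection{Main contributions}

We give a short proof of \eqref{eq:intro} and its R\'enyi analogue (Theorem~\ref{thm:main}). The point is that $\rho_t/\pi$ is proportional to a small \emph{positive} power of $\rho_0/\pi$. Where $\rho_0/\pi$ is large, the Taylor remainder in the exponent is therefore controlled by $\int\rho_0=1$. Where $\rho_0/\pi$ is small, it is controlled by a third moment of the logarithm. This removes the two-sided exponential moment bound, the holomorphic extension and the estimate on power series (Proposition 3 and Lemmas 1 and 2 of \citealp{DP}). The proof does not even differentiate under an integral sign.

One qualification is needed. Theorem 1 of \citet{DP} is false under its literal assumptions, as Section~\ref{sec:sharp} shows, so we do not prove it verbatim. We prove its conclusion under a condition that is \emph{necessary and sufficient} (Proposition~\ref{prop:converse}). This condition follows from the hypotheses that the original proof actually uses. It also follows from the printed hypotheses whenever $\pi$ has a finite moment of some positive order.

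The ingredients are not new. The closed form of the flow is in \citet[Lemma 2.2]{LSW} and \citet[Proposition 1]{DP}, and the identities \eqref{eq:identities} below are a form of Proposition 2 of the latter paper. We rederive both. Integrating a pointwise Taylor bound, and using Fatou's lemma for a converse, is the textbook way to relate moments to characteristic functions \citep[Chapter XV]{Feller}. What we add is the observation that this device suffices here, together with the exact hypothesis and the counterexample.

\subsubsection*{Notation}
Measures are identified with their densities. We write $\av{f}=\int f\dd\pi$ and $u_\pm=\max\{\pm u,0\}$. The notation $f=O(g)$ means $|f|\le Cg$, where $C$ may depend on $\rho_0$ and $\pi$. In $O_q$, it may also depend on $q$.

\section{Background}

\subsection{Definitions}

Throughout, $\pi\propto e^{-V_*}$ and $\rho_0\propto e^{-V_0}$ are positive probability densities on $\R^d$. For a probability density $\rho$ and $q\in(1,\infty)$, set
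\[
\kl{\rho}{\pi}=\Big\langle\frac{\rho}{\pi}\log\frac{\rho}{\pi}\Big\rangle,
\qquad
\cR_q(\rho\|\pi)=\frac1{q-1}\log\Big\langle\Big(\frac{\rho}{\pi}\Big)^q\Big\rangle,
\]
and let $\cR_1=\mathrm{KL}$. We also put
\[
Y=\log\frac{\rho_0}{\pi},\qquad \kappa_2=\Var_\pi(Y),
\]
with $\kappa_2=\infty$ if $Y\notin L^2(\pi)$. Since $\av{e^Y}=1$, all moments of $Y_+$ are finite.

\subsection{Fisher-Rao gradient flow}

The FR gradient flow of the KL divergence is the equation
\begin{equation}\label{eq:flow}
\partial_t\rho_t=-\rho_t\Big(\log\frac{\rho_t}{\pi}-\kl{\rho_t}{\pi}\Big).
\end{equation}
A solution is a family of positive probability densities such that, for each $x$, the map $t\mapsto\rho_t(x)$ is continuous on $[0,\infty)$ and satisfies \eqref{eq:flow} for $t>0$.

\begin{proposition}\label{prop:flow}
Every solution of \eqref{eq:flow} satisfies $\rho_t\propto e^{sY}\pi$, where $s=e^{-t}$.
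\end{proposition}

\begin{proof}
The function $h_t=\log(\rho_t/\pi)$ satisfies $\partial_th_t=-h_t+\kl{\rho_t}{\pi}$ and $h_0=Y$. Each difference $h_t(x)-h_t(x')$ therefore solves $\dot u=-u$, so $h_t-e^{-t}Y$ does not depend on $x$.
\end{proof}

Appendix~\ref{app} contains the routine check that this formula does define a solution.

\section{Main result}\label{sec:main}

Our only assumption is the following.
\begin{description}
\item[(M)] $\av{Y_-^3}<\infty$, or equivalently $Y\in L^3(\pi)$.
\end{description}
For comparison, \citet{DP} assume
\begin{description}
\item[(A1)] $V_*\in L^1(\pi)$,
\item[(A2)] $\rho_0\ge c\,\pi^{1+\alpha}$ for some $c>0$ and $\alpha\ge0$.
\end{description}
They use (A1) only to infer, in the proof of their Proposition 3, that
\begin{description}
\item[(A1$'$)] $\int e^{-(1-\epsilon)V_*}\dd x<\infty$ for some $\epsilon>0$.
\end{description}
This inference is not valid in general, so their argument proves the expansions under (A1$'$) and (A2).

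These two conditions imply (M). Taking logarithms in (A2) gives
\begin{equation}\label{eq:A2}
Y_-\le\alpha\,(V_*)_++C
\end{equation}
for a constant $C$, and (A1$'$) says that $\av{e^{\epsilon V_*}}<\infty$, so $(V_*)_+$ has moments of all orders. When $\alpha=0$, which is the setting of \citet{LLN}, (M) holds with no condition on $V_*$.

\begin{theorem}\label{thm:main}
Assume \textup{(M)} and let $q\in(1,\infty)$. Then
\[
\kl{\rho_t}{\pi}=\frac{\kappa_2}{2}e^{-2t}+O(e^{-3t})
\qquad\text{and}\qquad
\cR_q(\rho_t\|\pi)=\frac{q\kappa_2}{2}e^{-2t}+O_q(e^{-3t}),
\]
for $t\ge\log2$ and $t\ge\log(2q)$ respectively.
\end{theorem}

\subsection{Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $s=e^{-t}$ and
\[
W=Y-\av{Y},\qquad Z(s)=\av{e^{sW}},\qquad N(s)=\av{sWe^{sW}}.
\]
By Proposition~\ref{prop:flow}, $\rho_t/\pi=e^{sW}/Z(s)$. The definitions of the divergences then read
\begin{equation}\label{eq:identities}
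\kl{\rho_t}{\pi}=\frac{N(s)}{Z(s)}-\log Z(s),
\qquad
\cR_q(\rho_t\|\pi)=\frac{\log Z(qs)-q\log Z(s)}{q-1}.
\end{equation}
Taylor's formula for the exponential gives, for every real $u$,
\[
\big|e^u-1-u-\tfrac12u^2\big|\le|u|^3e^{u_+},
\qquad
\big|ue^u-u-u^2\big|\le|u|^3e^{u_+}.
\]
Take $u=sW$ with $0<s\le\frac12$. Since $w^3\le48e^{w/2}$ for $w\ge0$, the right-hand sides are at most $s^3(W_-^3+48e^W)$. The bracket is $\pi$-integrable, by (M) and $\av{e^Y}=1$. Integrating, and using $\av{W}=0$ and $\av{W^2}=\kappa_2$, we get
\[
Z(s)=1+\tfrac12\kappa_2s^2+O(s^3),\qquad N(s)=\kappa_2s^2+O(s^3).
\]
As $Z(s)\ge\av{1+sW}=1$, it follows that
\[
\log Z(s)=\tfrac12\kappa_2s^2+O(s^3),\qquad N(s)/Z(s)=\kappa_2s^2+O(s^3).
\]
Substitute these into \eqref{eq:identities}. The KL divergence equals $\frac12\kappa_2s^2+O(s^3)$. For $qs\le\frac12$, the R\'enyi divergence equals $\frac{q^2-q}{q-1}\cdot\frac12\kappa_2s^2+O_q(s^3)=\frac q2\kappa_2s^2+O_q(s^3)$.
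\end{proof}

\begin{remark}
\citet{DP} also obtain an infinite series in the course of their proof. It is not part of their theorem, but it remains available from \eqref{eq:identities} by their argument. Under (A1$'$) and (A2), inequality \eqref{eq:A2} gives $\av{e^{\delta|W|}}<\infty$ for some $\delta>0$. Near $0$, the function $Z$ is then a convergent power series, hence so is $\log Z(s)=\sum_{n\ge2}\kappa_ns^n/n!$, and $N(s)=sZ'(s)$. Thus $\cR_q(\rho_t\|\pi)=\sum_{n\ge2}(q+\dots+q^{n-1})\kappa_ne^{-nt}/n!$ for $q\ge1$ and large $t$.
\end{remark}

\section{Sharpness and examples}\label{sec:sharp}

Nothing in this section is needed for Theorem~\ref{thm:main}. Its purpose is to show that (M) cannot be weakened, or replaced by (A1) and (A2). The next statement is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:converse}
Let $\rho_0$ and $\pi$ be any positive probability densities, and let $q\in[1,\infty)$.
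\begin{enumerate}
\item[(i)] As $t\to\infty$, $e^{2t}\,\cR_q(\rho_t\|\pi)\to q\kappa_2/2\in[0,\infty]$.
\item[(ii)] Suppose that $\kappa_2<\infty$, and let $\kappa_3=\av{(Y-\av{Y})^3}\in[-\infty,\infty)$. Then
\[
\lim_{t\to\infty}e^{3t}\Big(\cR_q(\rho_t\|\pi)-\frac{q\kappa_2}{2}e^{-2t}\Big)=\frac{q(q+1)}6\,\kappa_3 .
\]
\end{enumerate}
Consequently, $\cR_q(\rho_t\|\pi)=ae^{-2t}+O_q(e^{-3t})$ as $t\to\infty$ for some real $a$ if and only if \textup{(M)} holds.
\end{proposition}

The following two examples on $\R$ show that (A1) and (A2) are neither sufficient nor necessary.

\begin{enumerate}
\item \emph{A counterexample under \textup{(A1)} and \textup{(A2)}.} We use logarithmic tails, a familiar source of examples about entropy \citep{KSS,BV}. Let
\[
L(x)=\log(e+|x|),\qquad \pi(x)=\frac{3}{2(e+|x|)L(x)^4},\qquad \rho_0\propto\pi^2 .
\]
Under $\pi$, the variable $L$ has density $3\ell^{-4}$ on $[1,\infty)$. The potential $V_*=L+4\log L$ lies between $L$ and $5L$, so it belongs to $L^2(\pi)$ but not to $L^3(\pi)$. Thus (A1) holds, and (A2) holds with $\alpha=1$. Since $Y=-V_*+\text{const}$, we have $\kappa_2<\infty$ and $\kappa_3=-\infty$. By Proposition~\ref{prop:converse}, the remainder fails to be $O_q(e^{-3t})$ for every $q\ge1$. Here (A1$'$) fails, because $\int\pi^{1-\epsilon}\dd x=\infty$ for all $\epsilon>0$.

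\item \emph{A case that the original method cannot reach.} Let $\pi(x)=\frac12e^{-|x|}$ and let $\rho_0$ be the standard Gaussian, so that $Y=|x|-x^2/2+\text{const}$. Condition (A2) fails for every $\alpha$, and $\av{e^{zY}}=\infty$ for every $z<0$. However, (M) holds, and $\av{|x|^n}=n!$ gives $\kappa_2=2$. Theorem~\ref{thm:main} yields $\cR_q(\rho_t\|\pi)=qe^{-2t}+O_q(e^{-3t})$ for all $q\ge1$.
\end{enumerate}

\begin{remark}
Any counterexample must have very heavy tails, because (A2) implies (M) as soon as $\av{\log^3(1+|x|)}<\infty$. By \eqref{eq:A2}, it suffices to check that $\av{(V_*)_+^3}<\infty$. On the set where $V_*\le2(d+1)\log(1+|x|)$, this follows from the moment condition. On its complement, $V_*^3e^{-V_*}\le48e^{-V_*/2}\le48(1+|x|)^{-d-1}$, which is integrable on $\R^d$.
\end{remark}

\section{Conclusion}

The expansions of \citet{DP} follow from the closed form of the flow and Taylor's formula for the exponential. Their range of validity is decided by the lower tail of $\log(\rho_0/\pi)$ under $\pi$. The divergences are $O(e^{-2t})$ exactly when this tail has a second moment, and the remainder is $O(e^{-3t})$ exactly when it has a third. Because the proof relies on the closed form, it does not apply to the Wasserstein-Fisher-Rao flow.

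\appendix
\section{Remaining proofs}\label{app}

As before, $s=e^{-t}$. Let $A(s)=\av{e^{sY}}$. By Jensen's inequality, $0<A(s)\le\av{e^Y}^s=1$.

\begin{proof}[Existence of the flow]
Define $\rho_t=e^{sY}\pi/A(s)$. Since $e^{sY}\le1+e^Y$, the function $A$ is continuous on $(0,1]$, so $\rho_t(x)$ is continuous in $t$ and starts at $\rho_0(x)$. For $s$ in a compact subset of $(0,1)$ we have $|Y|e^{sY}\le C(1+e^Y)$. Hence, for $t>0$, $A'(s)=\av{Ye^{sY}}$ and $\kl{\rho_t}{\pi}=sA'(s)/A(s)-\log A(s)$ is finite. The function $h_t=\log(\rho_t/\pi)=sY-\log A(s)$ then satisfies
\[
\partial_th_t=-sY+sA'(s)/A(s)=-h_t+\kl{\rho_t}{\pi},
\]
which is \eqref{eq:flow}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Suppose first that $\kappa_2<\infty$. Define $W$, $Z$ and $N$ as in Section~\ref{sec:main}, and let $qs\le\frac12$. Since $W^2$ and $e^W$ are $\pi$-integrable, so are $W^2e^{W_+/2}$ and $W_+^3e^{W_+/2}$. Both $e^u-1-u$ and $ue^u-u$ lie between $0$ and $u^2e^{u_+}$, so $1\le Z(r)=1+O(r^2)$ and $N(r)=O(r^2)$ for $0<r\le\frac12$. It follows that $\log Z(r)=Z(r)-1+O(r^4)$ and $N(r)/Z(r)=N(r)+O(r^4)$. The identities \eqref{eq:identities} become
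\begin{equation}\label{eq:linear}
\cR_q(\rho_t\|\pi)=\av{\varphi(sW)}+O_q(s^4),
\qquad
\varphi(u)=
\begin{cases}
ue^u-e^u+1,&q=1,\\[3pt]
\dfrac{e^{qu}-1-q(e^u-1)}{q-1},&q>1.
\end{cases}
\end{equation}
In both cases $\varphi(0)=\varphi'(0)=0$, $\varphi''(0)=q$ and $\varphi'''(0)=q(q+1)$. We may therefore write $\varphi(u)=\frac q2u^2+u^3\psi(u)$, where $\psi$ is continuous and $\psi(0)=q(q+1)/6$.

For each $u$ there is $\theta\in[1,q]$ with $\varphi'(u)=que^{\theta u}$. This is immediate for $q=1$, and for $q>1$ it is the mean value theorem applied to $\theta\mapsto e^{\theta u}$. Hence $|\varphi'(u)|\le q|u|e^{qu_+}$ and $0\le\varphi'(u)-qu\le q^2u^2e^{qu_+}$. Integrating from $0$ to $u$ gives
\[
|\varphi(u)|\le qu^2e^{qu_+},\qquad 0\le\psi(u)\le q^2e^{qu_+}.
\]
By the first bound and dominated convergence, $s^{-2}\av{\varphi(sW)}\to q\kappa_2/2$, which proves (i) when $\kappa_2<\infty$. Next, \eqref{eq:linear} gives
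\[
s^{-3}\Big(\cR_q(\rho_t\|\pi)-\frac{q\kappa_2}2s^2\Big)=\av{W_+^3\psi(sW)}-\av{W_-^3\psi(sW)}+O_q(s).
\]
The first average tends to $\psi(0)\av{W_+^3}<\infty$ by dominated convergence. The second tends to $\psi(0)\av{W_-^3}$, by dominated convergence if this is finite and by Fatou's lemma otherwise. This proves (ii).

Now suppose that $\kappa_2=\infty$, and let $f=\rho_t/\pi=e^{sY}/A(s)$. Two applications of Jensen's inequality under $\rho_t$, followed by $-\log v\ge1-v$ and $A(s)\le1$, give
\[
\cR_q(\rho_t\|\pi)\ge\kl{\rho_t}{\pi}\ge-2\log\av{\sqrt f}\ge1-\av{\sqrt f}^2=\Var_\pi(\sqrt f)\ge\Var_\pi(e^{sY/2}).
\]
Write $\Var_\pi(g)=\frac12\iint(g(x)-g(x'))^2\dd\pi(x)\dd\pi(x')$. Fatou's lemma then yields
\[
\liminf_{t\to\infty}e^{2t}\,\cR_q(\rho_t\|\pi)\ge\frac18\iint\big(Y(x)-Y(x')\big)^2\dd\pi(x)\dd\pi(x')=\infty,
\]
which completes (i).

Finally, if $\cR_q(\rho_t\|\pi)=ae^{-2t}+O_q(e^{-3t})$ with $a$ real, then (i) gives $\kappa_2<\infty$ and $a=q\kappa_2/2$. Part (ii) then gives $\kappa_3>-\infty$, which is (M). The reverse implication is Theorem~\ref{thm:main}.
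\end{proof}

\end{document}
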